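# Each round of adaptivity takes a logarithm: the exact $l_0$ cost of sensing at the information-theoretic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta and Grover compared adaptive and non-adaptive sensing by the $l_0$ cost, the number of non-zero entries of the sensing matrix. They showed that adaptivity saves a factor of $\log N$ for one-sparse signals. We determine this cost for signals with linearly many non-zero entries, when the number of measurements is within $\epsilon N$ of the information-theoretic minimum. We treat two noiseless models: binary signals under parity measurements, and real signals under real measurements. In both, the least cost of an $R$-round strategy is $(\kappa+o(1))N\log^{(R)}(1/\epsilon)$, where $\log^{(R)}$ is the $R$-fold logarithm and $\kappa$ is explicit and independent of $R$. A linear cost is attainable in $\log^*(1/\epsilon)$ rounds, and this number of rounds is optimal up to an additive constant. In particular, adaptivity removes the density barrier of Gallager and of Sason and Urbanke. We also determine the least possible row weight, which falls as $1/R$.

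## I. Introduction

A basic task in compressed sensing and in syndrome source coding is to recover a sparse vector $x$ of length $N$ from $M$ linear measurements
$$y=Ax. \tag{1}$$
A non-adaptive strategy fixes $A$ in advance. An adaptive strategy chooses later rows after seeing earlier answers.

Dutta and Grover [1] proposed to compare the two by the number of non-zero entries of $A$, which counts multipliers or mixing operations. For one-sparse signals and $M=\Theta(\log N)$, they proved that non-adaptive sensing costs $\Theta(N\log N)$, whereas bisection costs $\mathcal O(N)$. Signals with $K$ non-zero entries are only outlined there.

When $K=pN$, expander matrices already have cost $\mathcal O(N)$ if $M$ may exceed its minimum by a constant factor [2]. The difficulty lies at the minimum itself. This is the entropy for binary signals, and $pN$ for real signals [3]. Gallager [4] showed that parity checks of bounded weight cannot approach the entropy. Sason and Urbanke [5] showed that coming within $\epsilon N$ of it requires $\Omega(N\log(1/\epsilon))$ non-zero entries, and that this order is attainable.

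In this paper, we show that this barrier is a consequence of non-adaptivity. Two rounds reduce $\log(1/\epsilon)$ to $\log\log(1/\epsilon)$, and each further round takes one more logarithm. We prove matching lower bounds, including the leading constant, for all strategies and all decoders. With $\log^*N$ rounds, a cost of $\mathcal O(N)$ suffices to come within $N^{1/2+o(1)}$ measurements of the limit.

Most work on adaptive sensing concerns estimation error or the number of measurements [6], [7]. Work on the price of sparse matrices mostly concerns non-adaptive designs [8]–[10]. Adaptive parity checks are used in the Cascade reconciliation protocol [11] and in closed-loop doping [12], but we know of no proof that such a scheme reaches the entropy at linear cost. Iterated-logarithm tradeoffs are familiar from communication complexity [13].

The closest earlier work is on codes with punctured bits. MacKay–Neal codes [14] of bounded degree were predicted to achieve capacity in [15]. Capacity-achieving punctured ensembles of bounded complexity were established in [16] and [17]. Our Lemma 1 is a version of this phenomenon. In those codes, however, an encoder supplies the punctured bits, while in (1) the sensor has only the given signal. Our contributions are to extract such variables from the signal itself, and to determine how fast this can be done.

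*How can adaptivity remove the logarithm?* A short parity of unseen Bernoulli bits is biased, so it delivers less than one bit. But once we know that $x_1+x_2=1$, the bit $x_1$ is exactly uniform, as in von Neumann's extractor [18]. We call such a variable a *mask*. If every check contains two masks, then $k$ masks allow us to learn $n$ further bits almost without waste, using checks of weight $\mathcal O(\log(n/k))$. If the bits learned are again sums of pairs, they reveal $\Theta(n)$ new masks for the next round. For real signals, the masks are coordinates that are known to be non-zero but whose exact values are still unknown.

## II. Notation and Problem Formulation

Logarithms are to base 2, and $h$ is the binary entropy function. We write $\log^{(r)}$ for the $r$-fold logarithm, and $\log^*t$ for the least $r$ with $\log^{(r)}t\le1$. The *weight* $|z|$ of a vector is its number of non-zero entries. For $z\in\mathbb F_2^n$, put $\sigma(z)=1-2|z|/n$. The $i$-th column of $A$ is $A_i$, and $A_S$ consists of the columns indexed by $S$.

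We consider two models, each with a fixed parameter $p$.

* **Binary model.** The entries of $x$ are independent Bernoulli$(p)$ with $0<p<1/2$. Arithmetic is modulo 2.
* **Real model.** The entries of $x$ are independent. Each is zero with probability $1-p$, where $0<p<1$, and is otherwise drawn from a fixed bounded density with finite mean. The Bernoulli–Gaussian prior is an example. Matrices may have arbitrary rational entries.

Two constants describe each model.

| Model | $\eta$ | $\beta$ |
|---|---|---|
| Binary | $h(p)$ | $(1-2p)^2$ |
| Real | $p$ | $1-p$ |

The limiting number of measurements is $\eta N$. Section IV-E shows that adaptivity does not lower it.

An *$R$-round strategy* chooses a matrix $A^{(r)}$ in round $r$ and observes $y^{(r)}=A^{(r)}x$. The matrix, including its number of rows, is a measurable function of earlier answers and private randomness. A strategy is *$\epsilon$-efficient* if it never makes more than $(\eta+\epsilon)N$ measurements and outputs $x$ exactly with probability at least $1/2$.

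The $l_0$ *cost* of a strategy is the total number of non-zero entries in its matrices, maximized over runs. Among $\epsilon$-efficient $R$-round strategies, let $\mathsf C_R$ be the least $l_0$ cost and $\mathsf W_R$ the least maximum row weight.

Throughout, $N\to\infty$ and $\epsilon=\epsilon(N)$ satisfies
$$\epsilon\to0,\qquad \epsilon\ge N^{-1/2}\log^3N. \tag{2}$$
The convergence may be arbitrarily slow. We abbreviate $L_r=\log^{(r)}(1/\epsilon)$. Constants may depend on the signal distribution.

## III. Main Results

All three theorems hold in both models. The strategies that prove the upper bounds have error probability tending to zero.

**Theorem 1.** *For every fixed $R\ge1$,*
$$\mathsf C_R=(1+o(1))\,\frac{\eta}{\log(1/\beta)}\,N\log^{(R)}\frac1\epsilon .$$

For $R=1$ in the binary model, the lower bound is the classical one [4], [5]. The main content is the case $R\ge2$.

*Proof Sketch:* Round $r<R$ works on slightly fewer than $N/L_r$ coordinates, with rows of weight $\mathcal O(L_r)$, and produces the masks for round $r+1$. Almost all the cost is paid in the last round.

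For the converse, a row of weight $c$ applied to an unseen signal wastes about $\beta^c$ of a measurement. We show that earlier observations reduce the total waste by at most a constant multiple of the information they carry, provided $\beta$ is decreased slightly. This limits the size of each round in terms of the preceding ones.

The next theorem gives the number of rounds needed for linear cost.

**Theorem 2.** *With $R=\log^*(1/\epsilon)$ rounds, $\mathsf C_R=\mathcal O(N)$. Conversely, $\mathsf C_R=\mathcal O(N)$ implies $R\ge\log^*(1/\epsilon)-\mathcal O(1)$.*

If every individual measurement must be sparse, the tradeoff is different.

**Theorem 3.** *For every fixed $R\ge1$,*
$$\mathsf W_R=(1+o(1))\,\frac{\log(1/\epsilon)}{R\log(1/\beta)} .$$
*With $R=\lceil\log(1/\epsilon)\rceil$ rounds, $\mathsf W_R=\mathcal O(1)$.*

**Corollary 1.** *With $\eta N+o(N)$ measurements, every non-adaptive strategy that succeeds with probability at least $1/2$ has superlinear $l_0$ cost. With $\eta N+N^{2/3}$ measurements, the least cost is $\Theta(N\log N)$ in one round, $\Theta(N\log\log N)$ in two rounds, and $\mathcal O(N)$ in $\log^*N$ rounds.*

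## IV. Proofs of Theorems 1, 2 and 3

### A. Preliminary Results

Lemmas 1 and 2 serve the upper bounds. In Lemma 1, the last $k$ columns correspond to masks.

**Lemma 1.** *For every $\gamma\in(0,1)$ there is a constant $g$ such that the following holds for large $n$. Let $0<b<1$, and let $k,\ell$ be integers with $1\le k\le n$ and $\gamma n\le\ell\le n$. Put $m=\ell+k+\lceil2\log n\rceil$. There is a random binary $m\times(n+k)$ matrix $G$ with these properties.*

1. *Every row has weight at most $\dfrac{\log(12n/k)}{\log(1/b)}+g+3$.*
2. *Let $\mathcal F\subseteq\mathbb F_2^n$ be any set with*
$$|\mathcal F|\le2^\ell,\qquad |\{d\in\mathcal F:|\sigma(d)|>b\}|\le2^{\ell-\gamma n}. \tag{3}$$
*Then, with probability $1-\mathcal O(n^{-2})$, no non-zero $z\in\mathcal F\times\mathbb F_2^k$ satisfies $Gz=0$ modulo 2.*

*Proof:* Note that $\gamma n\le m\le3n$. Choose three constants, depending only on $\gamma$, in this order:

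* $\alpha>0$ with $300\gamma^{-3}\alpha^2=1/2$;
* an even integer $t\ge6$ with $(1+e^{-2t\alpha/3})^3\le2^{\gamma/4}$;
* an integer $g>2t/\gamma$ with $(1-2t/(\gamma g))^{-t}\le2^{\gamma/8}$.

Put $c=\lceil\log(12n/k)/\log(1/b)\rceil$, so that $mb^c\le k/4$.

Let $G=G'+G''$ modulo 2, where the two parts are independent. Each row of $G'$ is a sum of $c$ uniformly random unit vectors among the first $n$ coordinates and two among the last $k$, all chosen independently. To form $G''$, give each column $t$ sockets, and map all sockets into $\{1,\dots,m\}\times\{1,\dots,g\}$ by a uniformly random injection. An entry of $G''$ is the parity of the number of sockets of its column that land in its row. Property 1 follows.

Fix $z=(d,u)$ of weight $w\ge1$. By independence, $\Pr(Gz=0)$ is bounded by each of $\max_y\Pr(G'z=y)$ and $\max_y\Pr(G''z=y)$. The entries of $G'z$ are independent with bias $\sigma(d)^c\sigma(u)^2$, so
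$$\Pr(Gz=0)\le2^{-m}\exp\big(m|\sigma(d)|^c\sigma(u)^2\big). \tag{4}$$

Now expose the $tw$ sockets of $z$ one at a time. Each lands in a prescribed row with conditional probability at most $g/(mg-2tn)$. Hence every outcome is at most $2^{\gamma w/8}$ times as likely as it would be with independent uniform rows. Fourier inversion for the independent case gives
$$\Pr(Gz=0)\le2^{\gamma w/8}\,\mathbb E\,\sigma(\xi)^{tw}, \tag{5}$$
where $\xi$ is uniform on $\mathbb F_2^m$.

We sum over three classes of vectors, which together cover all non-zero $z\in\mathcal F\times\mathbb F_2^k$. We use the fact that the even moments of a normalized sum of random signs are at most those of a standard Gaussian.

*Vectors with $d\in\mathcal F$ and $|\sigma(d)|\le b$.* By (4), with $u$ uniform, their total contribution is at most
$$2^{\ell+k-m}\,\mathbb E\exp\big(k\sigma(u)^2/4\big)\le\sqrt2\,n^{-2}.$$

*Vectors with $1\le w\le\alpha n$.* Here $\mathbb E\,\sigma(\xi)^{tw}\le(6w-1)!!\,m^{-3w}\le(3w/m)^{3w}$. There are at most $(2en/w)^w$ vectors of weight $w$. By (5), their contribution is at most
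$$\sum_{1\le w\le\alpha n}\big(300\gamma^{-3}(w/n)^2\big)^w\le\sum_{w\ge1}300\gamma^{-3}(w/n)^2\,2^{1-w}=\mathcal O(n^{-2}).$$

*Vectors with $d\in\mathcal F$, $|\sigma(d)|>b$ and $w>\alpha n$.* We have $\sigma(\xi)^{tw}\le e^{-2tw|\xi|/m}+e^{-2tw(m-|\xi|)/m}$. Therefore
$$\mathbb E\,\sigma(\xi)^{tw}\le2^{1-m}(1+e^{-2tw/m})^m\le2^{1-m+\gamma n/4}.$$
There are at most $2^{\ell-\gamma n+k}$ such vectors, and $w\le2n$. By (5), they contribute at most $2^{1-\gamma n/2}$. ∎

**Lemma 2.** *Let $G$ be a rational matrix. Let $v$ be a real vector with support $S$ whose non-zero entries are linearly independent over $\mathbb Q$. Suppose that $G_{S\cup\{j\}}$ has independent columns for every $j$. Then $v$ is the unique sparsest solution of $Gv'=Gv$.*

*Proof:* Let $v'$ be a solution with support $S'$, where $|S'|\le|S|$. If a rational row vector $\lambda$ satisfies $\lambda G_{S'}=0$, then $\sum_{i\in S}(\lambda G_i)v_i=0$, and so $\lambda G_S=0$. Thus the column space of $G_S$ lies in that of $G_{S'}$. By dimension, the two spaces are equal. The hypothesis now gives $S'\subseteq S$, and then $v'=v$. ∎

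The next lemma extends Gallager's bound to a signal about which something is already known. Wasserstein continuity of entropy [19] would give an error term of order $\sqrt{ND}$, where $D$ is the divergence from the prior. The sharp constant needs an error term linear in $D$, which we obtain by perturbing the prior.

**Lemma 3.** *Let $P$ be the Bernoulli$(p)$ product law and $Q$ any law on $\{0,1\}^N$. Let $A$ have row weights $c_1,\dots,c_m$. Let $0<b<\beta$, with the $\beta$ of the relevant model. There is a constant $C$, depending only on $p$ and $b$, such that:*

*(a) If $A$ is over $\mathbb F_2$ and $X\sim Q$, then*
$$m-H(AX)\ge\tfrac12\sum_jb^{c_j}-C\,D(Q\|P).$$

*(b) If $A$ is real and $S\sim Q$ is viewed as a set, then*
$$m-\mathbb E\operatorname{rank}A_S\ge\sum_jb^{c_j}-C\,D(Q\|P).$$

*Proof:* (a) Put $\theta=1-2p$ and $\theta'=\sqrt b<\theta$. Let $X'$ be independent of $X$, with independent bits satisfying $\mathbb E(-1)^{X_i'}=\theta'$. Put $\delta_i=\mathbb E[(-1)^{X_i}\mid X_{<i}]-\theta$. The chain rule and Pinsker's inequality give $\sum_i\mathbb E\delta_i^2\le2D(Q\|P)$.

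The function $\phi(s)=1-h((1-s)/2)$ is even and increases with $|s|$. It satisfies $s^2/2\le\phi(s)\le s^2$.

Let $Z^i=(X_1,\dots,X_i,X'_{i+1},\dots,X'_N)$. We compare $H(AZ^i)$ with $H(AZ^{i-1})$. They are equal if $A_i=0$. Otherwise, change basis in $\mathbb F_2^m$ so that $A_i$ is the last unit vector. Write $A(X_{<i},0,X'_{>i})=(W,B)$, where $B$ is one bit. Then
$$AZ^i=(W,B+X_i),\qquad AZ^{i-1}=(W,B+X_i').$$

Put $u=\mathbb E[(-1)^B\mid W]$ and $v=\mathbb E[(-1)^B\delta_i\mid W]$. Since $(W,B)$ is a function of $(X_{<i},X'_{>i})$, the two last bits have conditional biases $\theta u+v$ and $\theta'u$ given $W$. Hence
$$H(AZ^i)-H(AZ^{i-1})=\mathbb E\big[\phi(\theta'u)-\phi(\theta u+v)\big].$$
If $|v|\le(\theta-\theta')|u|$, the bracket is non-positive. Otherwise it is at most $u^2\le v^2/(\theta-\theta')^2$. Since $\mathbb Ev^2\le\mathbb E\delta_i^2$, summing over $i$ gives
$$H(AX)\le H(AX')+\frac{2D(Q\|P)}{(\theta-\theta')^2}.$$
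Finally, subadditivity gives $H(AX')\le\sum_j\big(1-\phi(\theta'^{\,c_j})\big)\le m-\frac12\sum_jb^{c_j}$.

(b) Put $p'=1-b>p$. Let $S'$ be independent of $S$, with independent Bernoulli$(p')$ indicators. Put $\delta_i=\Pr(S_i=1\mid S_{<i})-p$, so that $\sum_i\mathbb E\delta_i^2\le D(Q\|P)$.

Use the same interpolation. Let $B$ indicate that $A_i$ lies outside the span of the columns selected by $(S_{<i},S'_{>i})$. Step $i$ increases the expected rank by
$$\mathbb E[B(p+\delta_i-p')]\le\mathbb E\delta_i^2/(p'-p).$$
The rank of $A_{S'}$ is at most the number of rows that meet $S'$. The expectation of this number is $m-\sum_jb^{c_j}$. ∎

A real answer has infinitely many digits. The last lemma shows that, even so, it reveals little about the support.

**Lemma 4.** *In the real model, let $F$ bound the density, and let $\Gamma\ge1/F$. Let $E\subseteq\{\|x\|_1\le\Gamma N\}$ have probability at least $1/4$, and let $Q$ be the law of $x$ given $E$. Let $T$ be the transcript of a deterministic adaptive strategy that makes at most $N$ measurements, and $\bar m$ on average under $Q$. Let $S$ be the support of $x$, with prior law $P_S$. Then*
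$$\mathbb E_Q\,D(Q_{S|T}\|P_S)\le2+\log(N+1)+2\bar m\log\frac{2e\Gamma FN}{\bar m}.$$

*Proof:* Let $A$ be the matrix used on $x\in E$. There is a solution of $A\tilde x=Ax$ with $\|\tilde x\|_1\le\Gamma N$ that is supported on independent columns of $A_S$. Indeed, start from $x$. While the columns of the support are dependent, move along a kernel direction that does not increase the $l_1$ norm until a coordinate vanishes.

Let $J\subseteq S$ be the lexicographically first column basis of $A_S$ that carries such a solution, and let $\tilde x$ be that solution. By induction on the rounds, the strategy produces the same transcript on $\tilde x$ as on $x$. Thus $T$ is a function of $\tilde x$.

Fix $S$, $J$ and $x_{S\setminus J}$. Consider the map $x_J\mapsto\tilde x_J$ on those points of $E$ that lead to this $J$. It is injective, because $\tilde x$ determines $A$ and $Ax$, and $A_J$ has independent columns. For each of the countably many values of $A$, it is a translation. It therefore preserves Lebesgue measure. Consequently $(S,J,\tilde x_J)$ has density at most $4P_S(S)F^{|J|}$ under $Q$.

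Define a reference law $\nu$ as follows. Choose $j$ uniformly from $\{0,\dots,N\}$, then a uniform set $J$ of size $j$, and then a uniform point in the $l_1$ ball of radius $\Gamma N$ in $\mathbb R^J$. This ball has volume $(2\Gamma N)^j/j!$. The density of $(S,J,\tilde x_J)$ relative to $P_S\times\nu$ is thus at most
$$4(N+1)\binom Nj\frac{(2\Gamma FN)^j}{j!}\le4(N+1)\Big(\frac{2e\Gamma FN}{j}\Big)^{2j}.$$

By the chain rule and data processing,
$$\mathbb E_QD(Q_{S|T}\|P_S)\le D(Q_{S,J,\tilde x_J}\|P_S\times\nu).$$
The function $j\log(2e\Gamma FN/j)$ is concave and increasing on $[0,N]$, and $\mathbb E_Q|J|\le\bar m$. Jensen's inequality completes the proof. ∎

### B. Binary Signals

All the upper bounds follow from one construction.

**Proposition 1.** *In either model, fix $b\in(\beta,1)$. There are constants $\rho,C>0$ such that the following holds for large $N$. Let $R\le\log N$, and let*
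$$\lceil\epsilon N\rceil=n_0\le n_1\le\dots\le n_R=N$$
*be integers with $n_1+\dots+n_{R-1}\le\rho N$. Then there is an $\epsilon$-efficient $R$-round strategy with error probability $o(1)$. Its round $r$ has at most $3n_r$ rows, each of weight at most*
$$\frac{\log(n_r/n_{r-1})}{\log(1/b)}+C. \tag{6}$$

In both proofs, put $\Delta=\sqrt N\log N$. By (2), $R\Delta=o(\epsilon N)$. Call a binary vector of length $n$ *$q$-typical* if its weight is within $\Delta$ of $qn$. By Hoeffding's inequality, a Bernoulli$(q)$ vector of length at most $N$ is $q$-typical except with probability $e^{-\Omega(\log^2N)}$.

Round $r$ uses a fresh matrix $G$ from Lemma 1, with $k_{r-1}$ masks. No masks are available in round 1. There we use $k_0=\lceil\epsilon N/2\rceil$ dummy variables equal to zero, whose columns are deleted.

*Proof of Proposition 1 in the binary model:* We begin with a counting fact. Fix $q<1/2$ and $b'>(1-2q)^2$. Under the Bernoulli$(q)$ law, each $q$-typical vector has probability $2^{-nh(q)\pm\mathcal O(\Delta)}$. So there are at most $2^{nh(q)+\mathcal O(\Delta)}$ of them.

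Now let $n\ge\epsilon N$, let $v$ be $q$-typical, and let $v'$ be a Bernoulli$(q)$ vector. Then $\sigma(v+v')$ is an average of independent signs, with mean $(1-2q)^2+o(1)$. Hoeffding's inequality gives a constant $\gamma'>0$ such that
$$|\{q\text{-typical }v':|\sigma(v+v')|>b'\}|\le2^{n(h(q)-\gamma')}. \tag{7}$$

For each $1\le r<R$, set aside a block of $n_r$ disjoint pairs of coordinates. Call the remaining coordinates *singles*. The sum of a pair is Bernoulli$(p_2)$, where $p_2=2p(1-p)$ and $(1-2p_2)^2=\beta^2$. Given an odd sum, the first bit of the pair is uniform. Given an even sum, it is Bernoulli$(p_0)$, where $p_0=p^2/(1-p_2)$. The chain rule reads
$$h(p_2)+p_2+(1-p_2)h(p_0)=2h(p). \tag{8}$$

*Round $r<R$.* Let $v$ list the pair sums of block $r$. Let $u$ list the masks: the first bits of the $k_{r-1}$ odd pairs of block $r-1$, or the dummies if $r=1$. Take $G$ from Lemma 1 with $n=n_r$, $\ell=n_rh(p_2)+\mathcal O(\Delta)$, and $b^2$ in place of $b$. Measure $G(v,u)$.

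Look for a unique consistent pair $(v',u')$ with $v'$ being $p_2$-typical, and abort if this fails. If $v$ is typical, then by (7) the set $\mathcal F=\{v+v':v'\text{ typical}\}$ satisfies (3) for some constant $\gamma$. So $(v,u)$ is recovered except with probability $\mathcal O(n_r^{-2})$. This identifies the odd pairs of block $r$, whose number is $k_r=p_2n_r\pm\Delta$.

*Round $R$.* Let $v$ consist of the $n'$ singles and the first bits of all $n''$ even pairs, and put $n=n'+n''$. Let $u$ list the $k_{R-1}$ masks. The candidates for $v$ are the vectors whose two parts are $p$-typical and $p_0$-typical. Their number is at most $2^\ell$, where
$$\ell=n'h(p)+n''h(p_0)+\mathcal O(\Delta).$$

To check (3), put $b'=(b+\beta)/2$, and note that $n''/n\le2\rho$ for small $\rho$. If $2\rho\le b-b'$, then a difference $d$ with $|\sigma(d)|>b$ has $|\sigma|>b'$ on the singles. By (7), there are at most $2^{n'(h(p)-\gamma')+n''}$ such differences. For small $\rho$, this is at most $2^{\ell-\gamma'n/2}$. Lemma 1 with parameter $b$ therefore recovers $(v,u)$, and now all of $x$ is known.

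*Accounting.* The total error probability is $\mathcal O(R/N)=o(1)$. By (8), the number of measurements is at most
$$k_0+n'h(p)+\sum_{r=1}^{R-1}n_r\big[h(p_2)+p_2+(1-p_2)h(p_0)\big]+\mathcal O(R\Delta)=Nh(p)+k_0+\mathcal O(R\Delta).$$
This is at most $(\eta+\epsilon)N$.

We always have $p^2n_{r-1}/2\le k_{r-1}\le n_{r-1}$. Writing out the pair sums at most doubles the row weight, and the use of $b^2$ cancels this factor. This proves (6). ∎

### C. Real-Valued Signals

*Proof of Proposition 1 in the real model:* For each $1\le r<R$, set aside a block $B_r$ of $n_r$ coordinates and a *probe set* $I_r$ of $\lfloor pn_r\rfloor$ coordinates, all disjoint. Let $B_R$ contain the remaining coordinates. With probability $1-o(1)$, the signal satisfies the following conditions.

* Its support is $p$-typical on every block and every probe set.
* It has $\|x\|_1<N^2$, and every non-zero entry exceeds $2N^{-2}$ in magnitude.
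* Its non-zero entries are linearly independent over $\mathbb Q$.

The second condition uses the finite mean and the bounded density. Fix such a signal. Let $U_r$ be the set of its non-zero coordinates in $I_r$, and put $k_r=|U_r|$.

*Round $r$.* Take $G$ from Lemma 1 with $n=|B_r|$, $k=k_{r-1}$ and $\ell=\lceil pn+2\Delta\rceil$. Regard it as a real matrix acting on $(x_{B_r},x_{U_{r-1}})$.

If $r<R$, also assign a different row to each $i\in I_r$, and add the term $N^4x_i$ to that row. Its answer exceeds $N^2$ in magnitude exactly when $x_i\ne0$. So $U_r$ is known in time for the next round. The strategy aborts if the observed $k_r$ is not within $\Delta$ of $p|I_r|$.

*Decoding.* Let $S_r$ be the support of $x_{B_r}$. Let $\mathcal F$ consist of the binary vectors on $B_r$ with at most one 1 outside $S_r$. Then $|\mathcal F|\le(n+1)2^{|S_r|}\le2^\ell$.

For a uniform binary vector $d$ supported in $S_r$, the mean of $\sigma(d)$ is $1-|S_r|/n=\beta+o(1)$. One further 1 changes $\sigma(d)$ by $2/n$. Hoeffding's inequality therefore gives (3) for some constant $\gamma$.

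By Lemma 1, except with probability $\mathcal O(n^{-2})$, the columns indexed by $S_r\cup U_{r-1}\cup\{j\}$ are independent modulo 2 for every $j$. They are then also independent over $\mathbb R$. By Lemma 2, the vector $G(x_{B_r},x_{U_{r-1}})$ determines $(x_{B_r},x_{U_{r-1}})$.

We decode backwards. Round $R$ has no probe terms, so it yields $x_{B_R}$ and $x_{U_{R-1}}$. Subtracting the probe terms from round $R-1$ then yields $x_{B_{R-1}}$ and $x_{U_{R-2}}$. Continuing in this way recovers $x$.

*Accounting.* The number of measurements is at most
$$\sum_{r=1}^R\big(p|B_r|+k_{r-1}\big)+\mathcal O(R\Delta)=pN+k_0+\mathcal O(R\Delta)\le(\eta+\epsilon)N.$$
Again $p^2n_{r-1}/2\le k_{r-1}\le n_{r-1}$, and a probe adds one entry to a row. This proves (6). ∎

### D. Upper Bounds

Fix $b\in(\beta,1)$, and put $\Lambda=\max(4,4/\rho)$.

*Theorems 1 and 2.* Suppose that $L_R\ge\Lambda$. Choose
$$n_r=\Big\lceil\frac N{L_rL_{r+1}}\Big\rceil\qquad(1\le r<R).$$
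Since $L_r\ge2L_{r+1}$, we have $\sum_{r<R}1/L_{r+1}\le2/L_R$, and the hypotheses of Proposition 1 hold.

For every $r$, we have $\log(N/n_{r-1})\le L_r+\log L_r$. So round $r<R$ costs $\mathcal O(n_rL_r)=\mathcal O(N/L_{r+1})$, and these rounds together cost $\mathcal O(N)$. The last round has at most $(\eta+\epsilon)N$ rows. Hence
$$\mathsf C_R\le\frac{\eta}{\log(1/b)}NL_R+\mathcal O(N\log L_R), \tag{9}$$
where the implied constant does not depend on $R$.

For fixed $R$, we have $L_R\to\infty$, and letting $b\downarrow\beta$ gives the upper bound of Theorem 1. For Theorem 2, take the largest $R$ with $L_R\ge\Lambda$. Then $R\le\log^*(1/\epsilon)$ and $L_R<2^\Lambda$, so (9) is $\mathcal O(N)$.

*Theorem 3.* Suppose that $\epsilon^{-1/R}\ge\Lambda$, and choose $n_r=\lceil N\epsilon^{1-r/R}\rceil$. Proposition 1 gives
$$\mathsf W_R\le\frac{\log(1/\epsilon)}{R\log(1/b)}+\mathcal O(1).$$
For fixed $R$, let $b\downarrow\beta$. For bounded row weight, take $R=\lfloor\log(1/\epsilon)/\log\Lambda\rfloor$. ∎

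### E. Lower Bounds

Consider an $\epsilon$-efficient $R$-round strategy of cost $\omega N$. By fixing its randomness, we may assume that it is deterministic. Fix $b\in(0,\beta)$. The constants $C_1,C_2$ below do not depend on $R$.

We condition on success, as in change-of-measure proofs of strong converses [20]. Let $E$ be the event that decoding succeeds and $|x|\ge pN-2\sqrt N$. In the real model, also require $\|x\|_1\le\Gamma N$ for a large constant $\Gamma$. The inequalities of Chebyshev and Markov give $\Pr(E)\ge1/4$. From now on, $x$ has the conditional law $Q$.

Let $T_r$ be the transcript of the first $r$ rounds. Let $\mu_rN$ and $\omega_rN$ be the expected number of rows and the expected cost of round $r$. Put
$$s_r=\epsilon+\mu_1+\dots+\mu_r\le2,\qquad u_r=\log(1/s_r).$$

*Step 1: Every round wastes little.* Define the yield of round $r$ as $Y_r=H(y^{(r)}\mid T_{r-1})$ in the binary model. In the real model, define it as $Y_r=\mathbb E\operatorname{rank}A^{(r)}_S$, where $S$ is the support of $x$. In both cases $Y_r\le\mu_rN$. We claim that
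$$\sum_rY_r\ge\eta N-\mathcal O(\sqrt N). \tag{10}$$

In the binary model, $x$ and $T_R$ determine each other under $Q$, so $\sum_rY_r=H(x)$. Every point has $Q$-probability at most $2^{-Nh(p)+\mathcal O(\sqrt N)}$, which gives (10).

In the real model, let $A$ be the matrix of all the measurements. Fix values of $A$ and $S$ with $\operatorname{rank}A_S<|S|$. The correctly decoded signals with these values meet each fibre of $A_S$ in at most one point. By Fubini's theorem, they form a null set. There are only countably many pairs $(A,S)$. So $Q$-almost surely
$$|S|=\operatorname{rank}A_S\le\sum_r\operatorname{rank}A_S^{(r)},$$
which gives (10).

From (10) and the bound on the number of measurements,
$$\sum_r\mu_r\ge\eta-o(1),\qquad \mu_rN-Y_r\le2\epsilon N\quad\text{for every }r. \tag{11}$$

*Step 2: The posterior stays close to the prior.* Let $D_r$ be the expected divergence of the posterior of the support, given $T_{r-1}$, from the Bernoulli$(p)$ product law $P$. In the binary model,
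$$D_r=D(Q\|P)+I(x;T_{r-1})\le2+s_{r-1}N.$$
In the real model, we apply Lemma 4. Since $s_{r-1}\ge\epsilon$, in both cases
$$D_r=\mathcal O\big(Ns_{r-1}\log(4/s_{r-1})\big). \tag{12}$$

*Step 3: An inequality for each round.* Given $T_{r-1}$, the matrix $A^{(r)}$ is fixed. Apply Lemma 3 to the posterior and take expectations. By (11) and (12), the row weights $c_j$ of round $r$ satisfy
$$\mathbb E\sum_jb^{c_j}\le C_1Ns_{r-1}\log(4/s_{r-1}).$$
If $\mu_r>0$, convexity of $c\mapsto b^c$ gives
$$\mu_r\,b^{\omega_r/\mu_r}\le C_1s_{r-1}\log(4/s_{r-1}). \tag{13}$$
Take logarithms and multiply by $\mu_r$. Using $\mu_r\le1$, $\mu_r\log(1/\mu_r)\le1$ and $\omega_r\le\omega$, we obtain
$$\mu_r\big(u_{r-1}-\log(u_{r-1}+2)\big)\le\omega\log(1/b)+C_2. \tag{14}$$
This also holds when $\mu_r=0$.

*Step 4: Iteration.* If $u_{r-1}\ge8$, then (14) gives $\mu_r=\mathcal O((\omega+1)/u_{r-1})$. Also $s_{r-1}=2^{-u_{r-1}}\le1/u_{r-1}$. Hence there is a number $a=\log(\omega+1)+\mathcal O(1)$, with $a\ge8$, such that
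$$u_r\ge\log u_{r-1}-(a-1)\qquad\text{whenever }u_{r-1}\ge8.$$
Since $u_0=L_1$, induction gives
$$u_r\ge L_{r+1}-a\qquad\text{as long as }L_1,\dots,L_r\ge2a. \tag{15}$$
Indeed, $u_{r-1}\ge L_r-a\ge L_r/2\ge8$ implies $u_r\ge L_{r+1}-1-(a-1)$.

*Theorem 1.* Fix $R$. We may assume that $\omega\le L_R^2$, since otherwise the bound holds. Then $a=\mathcal O(\log L_R)$, and (15) gives $u_{R-1}\ge(1-o(1))L_R$. In particular $s_{R-1}\to0$, so $\mu_R\ge\eta-o(1)$ by (11). Now (14) with $r=R$ gives
$$\omega\log(1/b)\ge(\eta-o(1))L_R.$$
Letting $b\uparrow\beta$ completes the proof.

*Theorem 2.* If $\omega=\mathcal O(1)$, then $a=\mathcal O(1)$. By (11), $u_R\le\log(2/\eta)$. So (15) rules out $L_{R+1}>2a+\log(2/\eta)$. Therefore $R\ge\log^*(1/\epsilon)-\mathcal O(1)$.

*Theorem 3.* If all rows have weight at most $w$, then $\omega_r\le w\mu_r$. By (13),
$$s_r\le s_{r-1}\,(C_1+1)\,b^{-w}\log(4/\epsilon).$$
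Since $s_0=\epsilon$ and $s_R\ge\eta/2$, this gives
$$Rw\log(1/b)\ge\log(1/\epsilon)-\mathcal O\big(R\log\log(1/\epsilon)\big).$$
Letting $b\uparrow\beta$ completes the proof. ∎

### F. Comparison with Non-Adaptive Sensing

*Proof of Corollary 1:* A strategy as in the first statement is $\epsilon$-efficient for some $\epsilon$ satisfying (2). By Theorem 1 with $R=1$, its cost divided by $N$ tends to infinity. For the second statement, put $\epsilon=N^{-1/3}$ in Theorems 1 and 2. ∎

### G. Discussion on Fixed Signals and Decoding Time

The binary strategies do not need a random signal. Conditioning the prior on the weight $K=\lfloor pN\rfloor$ multiplies the probability of an atypical signal by only $\mathcal O(\sqrt N)$. After a random permutation of the coordinates, every fixed signal of weight $K$ is therefore recovered with probability $1-o(1)$. This takes $\log\binom NK+N^{1/2+o(1)}$ parities at cost $\mathcal O(N)$. The same bounds apply to reconciling two strings that differ in $K$ places, since comparing their parities measures their difference.

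Our decoders use exhaustive search. For a fixed gap $\epsilon>0$, concatenation gives decoding in polynomially many arithmetic operations, at cost $CN$ with $C$ independent of $\epsilon$. A random bipartite graph with $N$ left vertices of degree 10 and $\lfloor\epsilon N/2\rfloor$ right vertices expands all sufficiently small linear-sized sets by a factor of 8, with high probability. Its adjacency matrix then allows efficient recovery of every $\delta N$-sparse vector, for some $\delta(\epsilon)>0$, over $\mathbb F_2$ [21] and over $\mathbb R$ [22].

Split $x$ into segments of a large constant length, and run the strategy of Theorem 2 independently on each, with gap at most $\epsilon/3$. With high probability, fewer than a $\delta$ fraction of the segments fail. The expander measurements correct these at an additional cost of $10N$.

## V. Conclusions

Near the information-theoretic limit, adaptivity does not reduce the number of measurements to first order, but it reduces the $l_0$ cost by an unbounded factor. Each round replaces the cost per coordinate by its logarithm, up to a constant factor, and the same law holds for binary and real signals.

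Our results assume noiseless measurements and a fixed density $p$, and the real-valued strategy uses coefficients as large as $N^4$. We have not determined the best constant in the linear cost of Theorem 2. The corresponding tradeoff under Gaussian measurement noise also remains open.
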